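\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\title{A necessary and sufficient condition for the equivalence of minimal time and minimal norm control problems for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimal time and minimal norm problems of steering $y_t-\Delta y+f(y)=\chi_\omega u$ to the closed ball $B(0,r)$ of $L^2(\Omega)$, $\Omega\subset\R^N$. Here $\omega$ is any set of positive measure, and $f$ is locally Lipschitz with no sign condition, so solutions may blow up. Controls are measured in $L^\infty_tL^q_x$, $2\le q<\infty$. The growth of $f$ is arbitrary if $q>N/2$ and the initial state lies in $C_0(\Omega)$; otherwise it obeys a polynomial bound. We prove that time optimal controls are always norm optimal. The converse, with equality of the terminal times, holds for all initial states and all horizons up to the free hitting time if and only if $\int_\Omega(|\nabla z|^2+f(z)z)\,dx\ge0$ whenever $\|z\|_{L^2}=r$. Under this condition and a one-sided assumption on $f$, optimal controls exist whenever admissible ones do, and the two value functions are locally Lipschitz and inverse to each other.
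\end{abstract}

\section{Introduction}
Throughout, $\Omega$ is a smooth, bounded, connected open subset of $\R^N$, and $\omega\subset\Omega$ is a measurable set of positive measure with characteristic function $\chi_\omega$. We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Fix $r>0$ and put $B=\{z\in L^2(\Omega):\|z\|\le r\}$. The controlled equation is
\begin{equation}\label{eq}
\begin{cases}
y_t-\Delta y+f(y)=\chi_\omega u&\mbox{in }\Omega\times(0,T),\\
y=0&\mbox{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\mbox{in }\Omega,
\end{cases}
\end{equation}
where $0<T\le\infty$. Controls belong to $L^\infty(0,T;L^q(\Omega))$ for a fixed $q\in[2,\infty)$, and $[u]_T$ denotes the norm of this space. Our standing assumption is

\medskip
\noindent$(H_1)$ $f:\R\to\R$ is locally Lipschitz, and $p\in[1,\infty]$ is an exponent with
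$$\beta:=\frac N{2q}\Big(1-\frac1p\Big)<1 .$$
If $p<\infty$, then $|f'(s)|\le C(1+|s|)^{p-1}$ a.e. If $p=\infty$, no growth condition is imposed.

\medskip
\noindent The state space is $X=L^{pq}(\Omega)$ if $p<\infty$. If $p=\infty$, it is the space $X=C_0(\Omega)$ of continuous functions on $\overline\Omega$ vanishing on $\partial\Omega$. For $q=2$, the assumption covers
\begin{itemize}
\item all globally Lipschitz $f$ in every dimension, with $X=L^2(\Omega)$;
\item all locally Lipschitz $f$ when $N\le3$;
\item growth of any order $p$ with $(N-4)p<N$.
\end{itemize}
For $y_0\in X$, Equation (\ref{eq}) has a unique maximal mild solution $y(\cdot;u,y_0)$, which is continuous with values in $X$. It is called \emph{free} if $u=0$. The statement $y(t;u,y_0)\in B$ includes the existence of the solution on $[0,t]$. In the control problems we assume

\medskip
\noindent$(H_2)$ $y_0\in X\setminus B$.

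\medskip
For $T\in(0,\infty)$ and $M\in[0,\infty)$, the minimal norm and minimal time problems are
\begin{align*}
(NP)_T\qquad&\alpha(T)=\inf\{[v]_T:\ y(T;v,y_0)\in B\},\\
(TP)_M\qquad&\tau(M)=\inf\{t>0:\ y(t;u,y_0)\in B\mbox{ for some $u$ with }[u]_\infty\le M\},
\end{align*}
with $\inf\emptyset=\infty$. A control $v$ is optimal to $(NP)_T$ if $[v]_T=\alpha(T)$ and $y(T;v,y_0)\in B$. A control $u$ is optimal to $(TP)_M$ if $[u]_\infty\le M$, $\tau(M)<\infty$ and $y(\tau(M);u,y_0)\in B$. The free hitting time is $\gamma(y_0)=\tau(0)\in(0,\infty]$. Finally, set
\begin{equation}\label{Lambda}
D(z)=\int_\Omega\big(|\nabla z|^2+f(z)z\big)dx,\qquad
\Lambda(r)=\inf\{D(z):z\in C_c^\infty(\Omega),\ \|z\|=r\}.
\end{equation}
The number $\Lambda(r)\in[-\infty,\infty)$ does not depend on $\omega$, $p$ or $q$. Our main result says that its sign decides the equivalence.

\begin{theorem}\label{main}
Assume $(H_1)$.

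\noindent{\rm(i)} Let $y_0$ satisfy $(H_2)$ and let $M\ge0$. If $u^*$ is optimal to $(TP)_M$, then $\alpha(\tau(M))=M$, and the restriction of $u^*$ to $(0,\tau(M))$ is optimal to $(NP)_{\tau(M)}$.

\noindent{\rm(ii)} Let $\Lambda(r)\ge0$, let $y_0$ satisfy $(H_2)$, and let $T\in(0,\gamma(y_0)]$ be finite. If $v^*$ is optimal to $(NP)_T$, then $\tau(\alpha(T))=T$, and the zero extension of $v^*$ is optimal to $(TP)_{\alpha(T)}$.

\noindent{\rm(iii)} Let $\Lambda(r)<0$. Then there are $y_0$ satisfying $(H_2)$ and $T\in(0,\gamma(y_0))$ such that $(NP)_T$ has an optimal control and $\tau(\alpha(T))<T$.
\end{theorem}

We regard the identity $\tau(\alpha(T))=T$ as part of the equivalence, and it is this identity that fails in (iii). For the existence of optimal controls we use one more assumption, in which $F(s)=\int_0^sf$.

\medskip
\noindent$(H_3)$ Either $sf(s)\ge-C(1+s^2)$ for all $s$, or there is $\mu>2$ such that $sf(s)\le\mu F(s)<0$ for all large $|s|$.

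\begin{theorem}\label{value}
Assume $(H_1)$--$(H_3)$ and $\Lambda(r)\ge0$. Then $(NP)_T$ and $(TP)_M$ have optimal controls whenever their values are finite. If $\tau\not\equiv\infty$, there are $T_*\in[0,\gamma(y_0))$ and $M_*\in[0,\infty)$ such that
$$\{T\in(0,\gamma(y_0)):\alpha(T)<\infty\}=(T_*,\gamma(y_0)),\qquad\{M>0:\tau(M)<\infty\}=(M_*,\infty).$$
The functions $\alpha$ and $\tau$ are strictly decreasing, mutually inverse maps between these two intervals, and both are locally Lipschitz there.
\end{theorem}

The closest earlier result is due to Yu \cite{Yu}. He proved the equivalence for $q=2$, open $\omega$, and $f\in C^1$ with bounded derivative and $sf(s)\ge0$. In that case $(H_3)$ holds and $\Lambda(r)\ge\lambda_1r^2$, where $\lambda_1$ is the first Dirichlet eigenvalue. Moreover $M_*=0$, and $T_*=0$ by approximate controllability \cite{FPZ}. Our theorems therefore contain his. They replace the sign condition by a necessary and sufficient one, and they need neither a bounded derivative nor differentiability of $f$, nor openness of $\omega$. Theorem \ref{value} also answers the question on H\"older continuity of $\alpha$ raised in \cite[Remark 3.1]{Yu}.

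For instance, $\Lambda(r)\ge0$ for every $r$ when $sf(s)\ge-\lambda_1s^2$, as for $s^3$ or $e^s-1$. For the explosive nonlinearity $f(s)=-|s|^{p-1}s$, there is a critical radius, which is positive exactly when $p\le1+4/N$ (Corollary \ref{power}). For $y_t-y_{xx}=y^5+\chi_\omega u$ on any bounded interval, the equivalence holds for all initial states if and only if $r\le\sqrt{\pi/2}$.

For linear equations the equivalence is studied in \cite{Fa,WZ,WX,TWW}. Qin and Wang \cite{QW} treat the linear heat equation with bounded closed convex targets having interior points. They prove the linear counterpart of (i) and the local Lipschitz continuity of $\alpha$, and they give a target for which $\alpha$ is not monotone. For semilinear equations, the bang-bang property of time optimal controls is studied in \cite{PWZ,WY}. We know of no earlier equivalence theorem that allows blow-up, and no earlier characterization of the nonlinearities for which the equivalence holds.

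The proof in \cite{Yu} uses exponential decay, approximate controllability and the maximum principle for smooth $f$. We replace these by a local descent estimate (Lemma \ref{descent}), obtained through a fixed point linearization in the spirit of \cite{FPZ}. The inequality $\Lambda(r)\ge0$ is Nagumo's tangency condition for $B$. We show that it also excludes blow-up of free solutions starting in $B$. When it fails, a connectedness argument produces a free solution that touches $B$ from outside, and the counterexamples lie near it. The use of a strict Hamiltonian inequality on the target to obtain Lipschitz bounds for the minimal time is classical (Petrov's condition); see \cite{BP} for linear parabolic problems.

Section 2 collects the tools. Section 3 proves the two theorems and derives a bang-bang property and the result for powers. Two a priori estimates are proved in the appendix.

\section{Preliminaries}
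We assume $(H_1)$ from now on. Put $\sigma=pq/(p-1)$ if $1<p<\infty$, and $\sigma=\infty$ if $p\in\{1,\infty\}$. Then $\sigma>\max\{2,N/2\}$. For $z_1,z_2$ in a bounded subset of $L^{pq}$,
\begin{equation}\label{quot}
|f(z_1)-f(z_2)|\le b\,|z_1-z_2|\quad\mbox{a.e., for some $b$ with }\|b\|_\sigma\le C .
\end{equation}
Thus $f:L^{pq}\to L^q$ is Lipschitz on bounded sets. The Dirichlet heat semigroup $S(t)$ is a strongly continuous contraction semigroup on $X$. For $t>0$ it maps $L^q$ compactly into $X$, with norm at most $Ct^{-\beta}$. Mild solutions are defined by
\begin{equation}\label{mild}
y(t)=S(t)y_0+\int_0^tS(t-s)\big(\chi_\omega u(s)-f(y(s))\big)ds .
\end{equation}
We call $y(\cdot;u,y_0)$ \emph{$R$-bounded on $[0,T]$} if $[u]_T\le R$ and $\|y(t)\|_X\le R$ on $[0,T]$. The energy is $E(z)=\frac12\|\nabla z\|^2+\int_\Omega F(z)dx$.

The first lemma records the standard local theory; see, e.g., \cite{QS}.

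\begin{lemma}\label{local}
Given $R,T_1>0$, there are $\delta,\eps_1,C>0$ such that the following hold for $T\le T_1$.

\noindent{\rm(a)} If $\|y_0\|_X\le R$ and $[u]_\delta\le R$, the solution is $(R+1)$-bounded on $[0,\delta]$.

\noindent{\rm(b)} If $y(\cdot;u,y_0)$ is $R$-bounded on $[0,T]$ and $\|\tilde y_0-y_0\|_X+[\tilde u-u]_T\le\eps\le\eps_1$, then $y(\cdot;\tilde u,\tilde y_0)$ exists on $[0,T]$ and differs from $y(\cdot;u,y_0)$ by at most $C\eps$ in $C([0,T];X)$.

\noindent{\rm(c)} If the solutions $y(\cdot;u_n,y_0)$ are $R$-bounded on $[0,T]$ and $u_n\to u$ weakly star, then they converge to $y(\cdot;u,y_0)$ in $C([0,T];X)$.

\noindent{\rm(d)} If $y$ is $R$-bounded on $[0,T]$, then $\|\nabla y(t)\|\le Ct^{-1/2}$. Moreover $y\in C([s,T];H_0^1)\cap H^1(s,T;L^2)$ for $s>0$, and for $s=0$ if $y_0\in H^1_0$. For a.e.\ $t$,
\begin{equation}\label{id}
\frac12\frac d{dt}\|y\|^2=-D(y)+\langle\chi_\omega u,y\rangle,\qquad
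\frac d{dt}E(y)=-\|y_t\|^2+\langle\chi_\omega u,y_t\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Since $\beta<1$, (a) follows from the contraction principle in (\ref{mild}). For (b), apply the singular Gronwall inequality to the difference of the solutions as long as its norm is at most $1$, and continue the solution by (a). By the Arzel\`a--Ascoli theorem, the integral operator in (\ref{mild}) is compact from $L^\infty(0,T;L^q)$ to $C([0,T];X)$. So the sequence in (c) is precompact, and each of its limit points solves (\ref{mild}). Finally, $\chi_\omega u-f(y)$ is bounded in $L^\infty(0,T;L^2)$, so (d) follows from the $L^2$ theory of the linear heat equation and the chain rule.
\end{proof}

Let $V=H_0^1(\Omega)\cap L^{pq}(\Omega)$ and $V_R=\{z\in V:\|\nabla z\|\le R,\ \|z\|_{pq}\le R\}$. The set $V_R$ is compact in $L^2$. If $z_n$ is bounded in $L^{pq}$ and $z_n\to z$ in $L^2$, then $f(z_n)\to f(z)$ weakly in $L^2$, so $\langle f(z_n),z_n\rangle\to\langle f(z),z\rangle$. Hence $D$ is lower semicontinuous on $V_R$ for the $L^2$ topology. Each $z\in V$ is the $H^1$ limit of test functions bounded in $L^{pq}$, so $C_c^\infty(\Omega)$ may be replaced by $V$ in (\ref{Lambda}).

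Suppose that $\Lambda(r)\ge0$. With $\theta=r/\|z\|$ we have $D(z)=\theta^{-2}D(\theta z)+\langle f(z)-\theta^{-1}f(\theta z),z\rangle$. Therefore
\begin{equation}\label{near}
D(z)\ge-C_R(\|z\|-r)\quad\mbox{if }z\in V,\ \|z\|\ge r,\ \|z\|_{pq}\le R .
\end{equation}
The next two propositions are proved in the appendix.

\begin{proposition}\label{inv}
If $\Lambda(r)\ge0$, every free solution starting in $X\cap B$ exists for all time and stays in $B$.
\end{proposition}

\begin{proposition}\label{apriori}
Assume $(H_3)$ and $\Lambda(r)\ge0$. Given $y_0\in X$ and $M,T_1>0$, there is $R$ such that $y(\cdot;u,y_0)$ is $R$-bounded on $[0,T]$ whenever $T\le T_1$, $[u]_T\le M$ and $y(T;u,y_0)\in B$.
\end{proposition}

For $a\in L^\infty(0,T;L^\sigma)$ and $\xi\in L^2$, consider the adjoint equation
\begin{equation}\label{adj}
\psi_t+\Delta\psi=a\psi\ \mbox{ in }\Omega\times(0,T),\qquad\psi|_{\partial\Omega}=0,\qquad\psi(T)=\xi .
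\end{equation}
Since $\sigma>N/2$, we have $\int_\Omega|a|\phi^2\le\frac12\|\nabla\phi\|^2+C\|\phi\|^2$ on $H_0^1$. So (\ref{adj}) has a unique solution $\psi_{a,\xi}$ in $L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$, bounded in terms of the norms of $a$ and $\xi$. It satisfies the interior H\"older estimates of \cite[Chapter III]{LSU}. In particular $a\psi\in L^2_{loc}$, and so $\psi\in H^1_{loc}(\Omega\times(0,T))$.

We use the following strong unique continuation theorem. Let $(x_1,t_0)\in\Omega\times(0,T)$ and
$$h(\rho)=\max\{|\psi(x,t)|:|x-x_1|\le\rho,\ 0\le t-t_0\le\rho^2\}.$$
\emph{If $h(\rho)=O(\rho^k)$ as $\rho\to0$ for every $k$, then $\psi(\cdot,t_0)$ vanishes near $x_1$.} This goes back to Escauriaza and Vega \cite{EV} and is contained in \cite[Theorem 1]{KT}. The smallness condition on the potential in \cite{KT} holds after parabolic rescaling, because $\sigma>\max\{2,N/2\}$.

The next lemma follows by the known blow-up to caloric polynomials (compare \cite{AV}). For bounded potentials a quantitative version is proved in \cite{WaZh}.

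\begin{lemma}\label{ucp}
If $\psi$ solves (\ref{adj}), $t_0\in(0,T)$ and $\psi(t_0)=0$ a.e.\ in $\omega$, then $\psi(t_0)=0$.
\end{lemma}
\begin{proof}
Let $Z$ be the zero set of $\psi(\cdot,t_0)$ in $\Omega$. We claim that every $x_1\in\Omega$ at which $Z$ has positive lower density is interior to $Z$.

Otherwise $\rho^{-k}h(\rho)$ is unbounded near $0$ for some $k$. Fix a small $\rho_0$, and choose $\rho_j\to0$ with $h(\rho_j)>0$ such that $\rho^{-k}h(\rho)\le\rho_j^{-k}h(\rho_j)$ on $[\rho_j,\rho_0]$. The functions
$$\psi(x_1+\rho_jx,t_0+\rho_j^2t)/h(\rho_j)$$
are bounded by $L^k$ on $\{|x|\le L,\ 0\le t\le L^2\}$ for $1\le L\le\rho_0/\rho_j$, with maximum modulus $1$ for $L=1$. Their potentials are $O(\rho_j^{2-N/\sigma})$ in $L^\infty L^\sigma$. By the H\"older estimates, a subsequence converges locally uniformly on $\R^N\times[0,\infty)$ to a solution $P\not\equiv0$ of $P_t+\Delta P=0$ with polynomial growth. By interior derivative estimates, $P$ is a polynomial.

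Now $P(\cdot,0)$ vanishes on the upper limit of the sets $\rho_j^{-1}(Z-x_1)\cap\{|x|<1\}$, which has positive measure. Hence $P(\cdot,0)=0$, and the equation gives $P=0$. This contradiction proves the claim.

A density point of $\omega$ shows that the interior $Z^\circ$ is nonempty. If $Z^\circ\ne\Omega$, then, as $\Omega$ is connected, some open ball contained in $Z^\circ$ has a boundary point in $\Omega\setminus Z^\circ$. This contradicts the claim.
\end{proof}

We can now show that a small change of the control lowers the final norm at a linear rate.

\begin{lemma}\label{descent}
Let $T,R>0$. Let $e=(0,T)$ or, if $p\in\{1,\infty\}$, let $e\subset(0,T)$ be any set of positive measure. There are $c,\eps_0>0$ with the following property. If $y=y(\cdot;u,y_0)$ is $R$-bounded on $[0,T]$, $\|y(T)\|\ge r$ and $0<\eps\le\eps_0$, then some control $w$, vanishing for $t\notin e$, satisfies
$$[w]_T\le\eps,\qquad\|y(T;u+w,y_0)\|\le\|y(T)\|-c\eps .$$
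\end{lemma}
\begin{proof}
\emph{Step 1. A uniform lower bound.} Write $Q_T=\Omega\times(0,T)$. For a large $K$, depending on $R$ and $T$, let
$$\mathcal K=\{(a,\xi):\|a\|_{L^\infty(0,T;L^\sigma)}\le K,\ \xi\in H_0^1,\ \|\nabla\xi\|\le K,\ \|\xi\|\ge r\}.$$
This set is sequentially compact for weak star convergence of $a$ and $L^2$ convergence of $\xi$. Along a convergent sequence in $\mathcal K$, the solutions of (\ref{adj}) are precompact in $L^2(Q_T)$ by the Aubin--Lions lemma. Since $\sigma>2$, one can pass to the limit in $a\psi$. Thus $(a,\xi)\mapsto\psi_{a,\xi}$ is continuous from $\mathcal K$ to $L^2(Q_T)$, and
$$\kappa=\min_{\mathcal K}\int_e\int_\omega\psi_{a,\xi}\tanh\psi_{a,\xi}\,dxdt$$
is attained. If $\kappa=0$, Lemma \ref{ucp} shows that a minimizer satisfies $\psi(t)=0$ for a.e.\ $t\in e$. Then $\xi=0$, by continuity in time if $e=(0,T)$, and by backward uniqueness for bounded potentials \cite{LM} if $p\in\{1,\infty\}$. As $\|\xi\|\ge r$, we conclude that $\kappa>0$.

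\emph{Step 2. A fixed point.} Let $\eps\le\eps_1$, $\eps'=\eps|\Omega|^{-1/q}$ and $\eta>0$. Put $W=\{w\in L^2(Q_T):|w|\le\eps'\chi_e\}$. For $w\in W$ define
$$z_w=y(\cdot;u+w,y_0)-y,\qquad a_w=\frac{(f(y+z_w)-f(y))\,z_w}{z_w^2+\eta},\qquad
\Phi(w)=-\eps'\chi_e\tanh\psi_{a_w,y(T)} .$$
By Lemma \ref{local} and (\ref{quot}), $\|z_w(t)\|_X\le C\eps$, and $(a_w,y(T))\in\mathcal K$ for a $K$ depending only on $R$ and $T$.

If $w_n\to w$ in $W$, then $z_{w_n}\to z_w$ in $C([0,T];X)$ by Lemma \ref{local}(c). Hence $a_{w_n}\to a_w$ in measure, and therefore weakly star. By Step 1, $\Phi:W\to W$ is continuous and has precompact range. Schauder's theorem gives a fixed point $w$.

\emph{Step 3. The estimate.} Let $z,a,\psi$ correspond to this fixed point. Then $z(0)=0$ and $z_t-\Delta z+az=\chi_\omega w-g$, where
$$g=\frac{\eta\,(f(y+z)-f(y))}{z^2+\eta},\qquad|g|\le\tfrac12b\sqrt\eta,$$
with $b$ as in (\ref{quot}). Testing with $\psi$ gives
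$$\langle z(T),y(T)\rangle=\iint_{Q_T}(\chi_\omega w-g)\psi\le-\kappa\eps'+C\sqrt\eta .$$
The constants do not depend on $\eta$, so we may take $C\sqrt\eta\le\kappa\eps'/2$. Then
$$\|y(T)+z(T)\|^2\le\|y(T)\|^2-\kappa\eps'+C\eps^2 .$$
Since $\|y(T)\|\le CR$, the lemma follows for small $\eps_0$.
\end{proof}

The equation is autonomous, so Lemma \ref{descent} applies with the same constants on every time interval of length $T$. The last lemma gives a strict inward drift near the sphere, even when $\Lambda(r)=0$.

\begin{lemma}\label{trans}
Let $\Lambda(r)\ge0$ and $k,R>0$. There is $c>0$ such that
$$D(z)+k\int_\omega z\tanh z\,dx\ge c\quad\mbox{for all $z\in V_R$ with }r\le\|z\|\le r+c .$$
\end{lemma}
\begin{proof}
Otherwise compactness and lower semicontinuity give $z\in V$ with $\|z\|=r$, $D(z)=0$ and $z=0$ a.e.\ in $\omega$. Let $\phi\in C_c^\infty(\Omega)$ be orthogonal to $z$. By (\ref{near}), $D(z+t\phi)\ge-Ct^2$ for $|t|\le1$.

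The derivative of $s(f(s)-f(0))$ is bounded by $C(1+|s|)^{p-1}|s|$ if $p<\infty$, and by $C|s|$ on bounded sets in any case. Dividing by $t$ and letting $t\to0^\pm$, we obtain
$$\Big|2\langle\nabla z,\nabla\phi\rangle+f(0)\int_\Omega\phi\,dx\Big|\le\|bz\phi\|_1$$
for some $b\in L^\sigma$ independent of $\phi$. By the Hahn--Banach theorem in $L^1$, there is $\theta\in L^\infty$ such that the functional on the left equals $\int_\Omega\theta bz\phi$ for all $\phi\perp z$. Hence, for some $\nu\in\R$,
$$-2\Delta z+f(0)=(\theta b+\nu)z .$$
The right side is in $L^2$. So $z\in H^2$, and $\Delta z=0$ a.e.\ on $\{z=0\}$. Since $|\omega|>0$, this forces $f(0)=0$. Then $z$ is a stationary solution of (\ref{adj}) with $a=-(\theta b+\nu)/2$. Lemma \ref{ucp} gives $z=0$, a contradiction.
\end{proof}

\section{The proofs of the main results}
We first show that a control which leaves part of its bound unused can be improved.

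\begin{lemma}\label{slack}
Suppose that $y(T;v,y_0)\in B$, $[v]_T\le M$, and $\|v(t)\|_q\le M'<M$ for a.e.\ $t\in e$. Here $e=(t_1,T)$ with $0\le t_1<T$ or, if $p\in\{1,\infty\}$, $e\subset(0,T)$ is any set of positive measure. Then $\alpha(T)<M$.
\end{lemma}
\begin{proof}
For small $\eta>0$, the solutions with controls $(1-\eta)v$ are uniformly bounded on $[0,T]$, and their final norms are at most $r+C\eta$. If the final state lies in $B$, put $w=0$. If not, apply Lemma \ref{descent}, on $[t_1,T]$ in the first case and on $[0,T]$ in the second. It gives $w$, vanishing outside $e$, such that $[w]_T\le C\eta/c$ and $y(T;(1-\eta)v+w,y_0)\in B$. Thus
$$\alpha(T)\le\max\{(1-\eta)M,\ M'+C\eta/c\}<M$$
for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1. Proof of (i).} Put $T=\tau(M)$, which is positive by $(H_2)$. Clearly $\alpha(T)\le[u^*]_T\le M$. Suppose that $\alpha(T)<M$, and take $v$ with $[v]_T<M$ and $y(T;v,y_0)\in B$. By Lemma \ref{descent} we may arrange that $\|y(T;v,y_0)\|<r$, still with $[v]_T<M$. This solution lies in $B$ at some time before $T$, contrary to the definition of $\tau(M)$. Hence $\alpha(T)=[u^*]_T=M$.

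\medskip
\emph{Step 2. Proof of (ii).} Put $M=\alpha(T)$. The control $v^*$ shows that $\tau(M)\le T$. Suppose that $y(t_1;u,y_0)\in B$ for some $t_1<T$ and some $u$ with $[u]_\infty\le M$. Since $t_1<\gamma(y_0)$, we have $M>0$. Replace $u$ by zero after $t_1$. By Proposition \ref{inv}, the solution exists on $[0,T]$ and ends in $B$. Lemma \ref{slack} with $M'=0$ gives $\alpha(T)<M$, a contradiction. So $\tau(M)=T$, and the zero extension of $v^*$ is time optimal.

\medskip
\emph{Step 3. If $\Lambda(r)<0$, some free solution touches $B$ from outside.} Take $z\in C_c^\infty(\Omega)$ with $\|z\|=r$ and $D(z)<0$. By Lemma \ref{local}(d), the norm of $Y(t)=y(t;0,z)$ is strictly increasing on some interval $[0,2t_*]$. For small $\eta>0$ let
$$O=\Big\{\lambda\frac{z+h}{\|z+h\|}:\ r<\lambda<r+\eta,\ h\in X,\ \|h\|_X<\eta\Big\}.$$
This is a connected subset of $X\setminus B$, being a continuous image of a convex set. It lies within distance $C\eta$ of $z$, and it contains every point of $X\setminus B$ close enough to $z$.

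Using Lemma \ref{local}(b), fix $\eta$ and $R$ so that all free solutions starting in $O$ are $R$-bounded on $[0,t_*]$ and lie outside $B$ at time $t_*$. The function
$$d(y_0)=\min_{0\le t\le t_*}\|y(t;0,y_0)\|$$
is continuous on $O$. For small $s>0$ we have $Y(s)\in O$ and $d(Y(s))=\|Y(s)\|>r$.

The function $d$ also takes a value below $r$. To see this, let $\phi\in C_c^\infty(\Omega)\setminus\{0\}$ and put
$$h_n=n^{-1/2}\phi(x)\sin(nx_1),\qquad\zeta_n=r\frac{z+h_n}{\|z+h_n\|}.$$
Then $h_n\to0$ in $X$ and $D(\zeta_n)\to+\infty$. Fix a large $n$. By (\ref{id}), the free solution from $\zeta_n$ has norm less than $r$ at some time in $(0,t_*)$. The same is true for the initial state $(1+s)\zeta_n\in O$ when $s>0$ is small.

So $\{d>r\}$ is a nonempty proper open subset of $O$, and by connectedness it is not closed. Hence there are $y_0^n,\bar y_0\in O$ with
$$y_0^n\to\bar y_0\mbox{ in }X,\qquad d(y_0^n)>r=d(\bar y_0).$$

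\emph{Step 4. Proof of (iii).} Let $y^n,\bar y$ be the corresponding free solutions, and let $\alpha_n,\tau_n$ be the value functions for $y_0^n$. Note that $\gamma(y_0^n)\ge t_*$. Let $t_1$ be the last time in $[0,t_*]$ at which $\|\bar y\|=r$. Then $0<t_1<t_*$.

Take $c,\eps_0$ from Lemma \ref{descent} for the bound $R$ and intervals of length $t_1$. We may assume that $\eps_0\le\eps_1$, where $\eps_1$ is given by Lemma \ref{local} for $R$ and $t_*$. Fix $T\in(t_1,t_*)$ such that
$$0<\|\bar y(T)\|-r<c\eps_0 .$$
For large $n$, Lemma \ref{descent} on $[T-t_1,T]$ gives a control of norm at most $\eps_0$ steering $y_0^n$ to $B$ at time $T$. So $(NP)_T$ has a minimizing sequence with norms at most $\eps_0$. By Lemma \ref{local}(b) and (c), it has an optimal control.

Lemma \ref{local}(b), and Lemma \ref{descent} on $[0,t_1]$, give respectively
$$C\alpha_n(T)\ge\|y^n(T)\|-r\to\|\bar y(T)\|-r>0,\qquad c\,\alpha_n(t_1)\le\|y^n(t_1)\|-r\to0 .$$
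Thus $\alpha_n(t_1)<\alpha_n(T)$ for large $n$, and $\tau_n(\alpha_n(T))\le t_1<T<\gamma(y_0^n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
Write $\gamma=\gamma(y_0)$, and let $I$ and $J$ be the sets of times and of bounds displayed in the theorem.

\medskip
\emph{Step 1. Existence.} If $\alpha(T)<\infty$, the solutions along a minimizing sequence are uniformly bounded by Proposition \ref{apriori}. By Lemma \ref{local}(c), a weak star limit point of the controls is optimal.

If $\tau(M)<\infty$, take $T_n\downarrow\tau(M)$ and $u_n$ with $[u_n]_\infty\le M$ and $y(T_n;u_n,y_0)\in B$. These solutions are uniformly bounded on $[0,\tau(M)]$ by Proposition \ref{apriori}, and then on $[0,\tau(M)+\delta]$ by Lemma \ref{local}(a). Along a subsequence the controls converge weakly star and the solutions converge uniformly on this interval. The limit lies in $B$ at time $\tau(M)$.

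\medskip
\emph{Step 2. The functions are inverse to each other.} Let $T\in I$. Then $\alpha(T)>0$, since the infimum is attained and $T<\gamma$. Theorem \ref{main}(ii) gives $\tau(\alpha(T))=T$, so $\alpha(T)\in J$.

Let $M\in J$. Theorem \ref{main}(i) gives $\alpha(\tau(M))=M$. Also $\tau(M)<\gamma$, because $\tau(M)\le\gamma$ and $\alpha(\gamma)=0$ when $\gamma$ is finite. So $\tau(M)\in I$.

Thus $\alpha:I\to J$ and $\tau:J\to I$ are inverse bijections. Since $\tau$ is nonincreasing, both are strictly decreasing.

If $M\in J$, then $[M,\infty)\subset J$. If $T\in I$, then $[T,\gamma)\subset I$ by Proposition \ref{inv}. So $I$ and $J$ are intervals without greatest elements. By the decreasing bijection they have no least elements either. They are nonempty if $\tau\not\equiv\infty$, and so have the stated form.

\medskip
\emph{Step 3. The function $\alpha$ is locally Lipschitz.} Let $[T_1,T_2]\subset I$ and $T_1\le T'<T\le T_2$. Let $y$ be the state of an optimal control to $(NP)_T$. Since $\alpha(T)\le\alpha(T_1)$, Proposition \ref{apriori} shows that $y$ is $R$-bounded, with $R$ independent of $T$.

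By Lemma \ref{local}(d), $\frac d{dt}\|y\|^2$ is uniformly bounded on $[T_1,T]$. Together with $\tau(\alpha(T))=T$, this gives
$$r<\|y(T')\|\le r+C(T-T').$$
If $C(T-T')\le c\eps_0$, Lemma \ref{descent} on $[T'-T_1,T']$ yields
$$0<\alpha(T')-\alpha(T)\le\frac Cc\,(T-T').$$

\emph{Step 4. The function $\tau$ is locally Lipschitz.} Let $[M_1,M_2]\subset J$ and $M_1\le M'<M\le M_2$. Let $u$ be optimal to $(TP)_M$, and put $T=\tau(M)\in[\tau(M_2),\tau(M_1)]$. On $(0,T)$ use the control $(M'/M)u$. If $M-M'$ is small, Proposition \ref{apriori} and Lemma \ref{local}(b) show that its state $y$ is uniformly bounded. Since $\tau(M')>T$, they also give
$$r<\|y(T)\|\le r+C(M-M').$$
After time $T$ use the feedback $-k\tanh y$ with $k=M_1|\Omega|^{-1/q}$. Its $L^q$ norm is at most $M_1$. The closed loop equation is solved by the contraction argument of Lemma \ref{local}(a). By parts (a) and (d) of that lemma, $y(t)\in V_R$ on $[T,T+\delta]$, with $R,\delta$ independent of $M,M'$.

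By (\ref{id}) and Lemma \ref{trans}, $\frac12\frac d{dt}\|y\|^2\le-c$ on this interval as long as $r\le\|y\|\le r+c$. So, for small $M-M'$, the state reaches $B$ within an additional time $C'(M-M')$. Hence $0<\tau(M')-\tau(M)\le C'(M-M')$.
\end{proof}

The following bang-bang property needs no assumption on $\Lambda(r)$.

\begin{corollary}
Assume $(H_1)$ with $p\in\{1,\infty\}$, and $(H_2)$. For every $T>0$, each optimal control $v^*$ to $(NP)_T$ satisfies $\|v^*(t)\|_q=\alpha(T)$ for a.e.\ $t\in(0,T)$. Each optimal control $u^*$ to $(TP)_M$ satisfies $\|u^*(t)\|_q=M$ for a.e.\ $t\in(0,\tau(M))$.
\end{corollary}
\begin{proof}
If the first assertion failed, Lemma \ref{slack} with $M=\alpha(T)$ would give $\alpha(T)<\alpha(T)$. The second follows from the first and Theorem \ref{main}(i).
\end{proof}

\begin{corollary}\label{power}
Let $f(s)=-|s|^{p-1}s$, with $1<p<\infty$ and $q$ as in $(H_1)$. There is $r_p\in[0,\infty)$ such that the conclusions of Theorem \ref{main}(ii) and Theorem \ref{value} hold for $r\le r_p$, and that of Theorem \ref{main}(iii) holds for $r>r_p$. One has $r_p>0$ if and only if $p\le1+4/N$, and in this range $q=2$ is allowed in every dimension. Moreover,
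$$r_{1+4/N}=\Big(\frac N{N+2}\Big)^{N/4}\|Q\|_{L^2(\R^N)},$$
where $Q$ is the positive radial $H^1$ solution of $-\Delta Q+Q=Q^{1+4/N}$ in $\R^N$.
\end{corollary}
\begin{proof}
Assumption $(H_3)$ holds with $\mu=p+1$. If $q=2$ and $p\le1+4/N$, then $\beta\le N/(N+4)<1$. We have $\Lambda(r)\ge0$ exactly when $r\le r_p$, where
$$r_p^{p-1}=\inf\big\{\|\nabla z\|^2/\|z\|_{p+1}^{p+1}:z\in C_c^\infty(\Omega),\ \|z\|=1\big\}.$$
The scaling $z\mapsto\lambda^{N/2}z(\lambda\,\cdot)$ multiplies the quotient by $\lambda^{2-N(p-1)/2}$. So $r_p=0$ if $p>1+4/N$. If $p\le1+4/N$, the Gagliardo--Nirenberg and Poincar\'e inequalities give $r_p>0$.

For $p=1+4/N$, scaling shows that the infimum is the same as on $\R^N$. The formula then follows from Weinstein's sharp inequality \cite{We},
$$\|z\|_{2+4/N}^{2+4/N}\le\frac{N+2}N\Big(\frac{\|z\|}{\|Q\|_{L^2(\R^N)}}\Big)^{4/N}\|\nabla z\|^2 .$$
For $N=1$ one has $\|Q\|^2_{L^2(\R)}=\sqrt3\,\pi/2$, which gives $r_5=\sqrt{\pi/2}$.
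\end{proof}

\begin{remark}\rm
Theorem \ref{main}(i) does not extend to H\"older continuous $f$. Take $\Omega=(-2,2)$, $\omega=(1,2)$, $q=2$ and $f(s)=|s|^{\theta-1}s$ with $0<\theta<1$. The equation is well posed because $f$ is monotone. For a suitable $c>0$, the function $U=c|x|^{2/(1-\theta)}$ solves $U''=f(U)$. Let $y_0=\frac12\min\{U,c\}\chi_{(-2,0)}$ and $r<\|y_0\|$.

If $[u]_\infty\le M$ with $M$ small, comparison with the linear heat equation gives $|y|\le c$ for all time. Comparison on $(-2,1)$ then gives $|y|\le U$, so $y$ vanishes at $x=0$. Hence $y$ does not depend on $u$ in $(-2,0)$, while the free solution vanishes in $(0,2)$. It follows that $\tau(M)=\gamma(y_0)<\infty$ and $\alpha(\tau(M))=0$ for all small $M>0$.
\end{remark}

\section*{Appendix: The proofs of Propositions \ref{inv} and \ref{apriori}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
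We assume $\Lambda(r)\ge0$ throughout.

\medskip
\emph{Step 1. A one-sided growth bound.} Suppose that $f(s)<0$ for all large $s>0$. We claim that
\begin{equation}\label{growth}
-f(s)\operatorname{sgn}s\le C(1+|s|^{1+4/N})
\end{equation}
for $s\ge0$. Fix $x_0\in\Omega$ and $\phi\in C_c^\infty(\R^N)$ with $0\le\phi\le1$ and $\phi=1$ on the unit ball. For large $s$, define $\rho$ by $s^2\rho^N\int\phi^2=r^2$. Then $z=s\phi((\cdot-x_0)/\rho)$ is admissible in (\ref{Lambda}). Since $tf(t)$ is bounded above for $t\ge0$,
$$0\le D(z)\le Cs^2\rho^{N-2}+C+c_N\rho^Nsf(s),$$
where $c_N$ is the volume of the unit ball. As $\rho$ is a constant multiple of $s^{-2/N}$, the claim follows. In the same way, (\ref{growth}) holds for $s\le0$ if $f(s)>0$ for all large negative $s$.

\medskip
\emph{Step 2. A lower bound inside the ball.} We claim that, for each $\rho<r$,
\begin{equation}\label{inside}
D(z)\ge-C_\rho\quad\mbox{for all $z\in V$ with }\|z\|\le\rho .
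\end{equation}
By approximation we may take $z\in C_c^\infty(\Omega)$. Fix three disjoint balls $G_+,G_-,G_0\subset\Omega$ of radius $2\ell$, and $k>0$ with $r^2/k^2\le c_N\ell^N$.

Let $w_\pm$ be the symmetric decreasing rearrangement of $(\pm z-k)_+$ about the center of $G_\pm$. It is positive on a ball of radius $\ell_\pm\le\ell$, which may be empty. Let $\zeta_\pm$ equal $k+w_\pm$ on this ball, decrease linearly in the radius from $k$ to $0$ on the surrounding shell of width $\delta$, and vanish elsewhere. We fix $\delta<\ell$, independently of $z$, so that the two shells have total volume at most $(r^2-\rho^2)/k^2$. Then $\|\zeta_+-\zeta_-\|\le r$.

Fix $\phi_0\in C_c^\infty(G_0)$ with $\|\phi_0\|=1$. Choose $s\in[0,r]$ so that $\zeta=\zeta_+-\zeta_-+s\phi_0$ has norm $r$. On the shells and on $G_0$, both $\zeta$ and $\nabla\zeta$ are bounded independently of $z$. Equimeasurability and the P\'olya--Szeg\H{o} inequality give
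$$0\le D(\zeta)\le\int_{\{|z|>k\}}\big(|\nabla z|^2+f(z)z\big)dx+C\le D(z)+C_\rho .$$

\emph{Step 3. Coercivity of the energy.} Let $\mathcal I\ni0$ be an interval on which (\ref{growth}) holds. We claim that, for some $c>0$,
\begin{equation}\label{coer}
E(z)\ge c\|\nabla z\|^2-C\quad\mbox{for all $z\in V\cap B$ with values in }\mathcal I .
\end{equation}
On $\mathcal I$, both $F(s)$ and $sf(s)$ are at least $-C(1+|s|^{2+4/N})$. By the Gagliardo--Nirenberg inequality, for $0<\theta\le1$,
$$E(\theta z)\ge\big(\tfrac12-C_1\theta^{4/N}\big)\theta^2\|\nabla z\|^2-C,\qquad D(\theta z)\ge-C_1\|\nabla z\|^2-C .$$
Choose $0<\theta_0<\theta_1<1$ with $C_1\theta_0^{4/N}\le\frac14$ and $C_1\log(1/\theta_1)\le\theta_0^2/8$. In the identity
$$E(z)=E(\theta_0z)+\int_{\theta_0}^1D(\theta z)\frac{d\theta}\theta,$$
use (\ref{inside}) with $\rho=\theta_1r$ for $\theta\le\theta_1$, and the preceding bound on $D(\theta z)$ for $\theta>\theta_1$. This gives (\ref{coer}) with $c=\theta_0^2/8$.

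\medskip
\emph{Step 4. From $L^m$ to $X$.} Put $m=8$ if $N=1$, and $m=2N/(N-1)$ if $N\ge2$. Then $m>2$, $4/(Nm)\le1/2$ and $H^{1/2}(\Omega)\subset L^m(\Omega)$. Let $y$ be a solution on $[t_0,T]$ with values in $\mathcal I$. By Kato's inequality and (\ref{growth}),
\begin{equation}\label{kato}
|y(t)|\le S(t-t_0)|y(t_0)|+C\int_{t_0}^tS(t-s)\big(1+|u|+|y|^{1+4/N}\big)(s)\,ds .
\end{equation}
Since $\frac4{Nm}+\frac1{pq}\le1$, H\"older's inequality and the smoothing of $S(t)$ give
$$\big\|S(t)|z|^{1+4/N}\big\|_{pq}\le Ct^{-2/m}\|z\|_m^{4/N}\|z\|_{pq}.$$
As $2/m<1$, the singular Gronwall inequality bounds $\sup_{[t_0,T]}\|y\|_X$ in terms of upper bounds for $T$, $[u]_T$, $\|y(t_0)\|_X$ and $\sup_{[t_0,T]}\|y\|_m$.

\medskip
\emph{Step 5. Proof of Proposition \ref{inv}.} Let $y$ be a free solution starting in $X\cap B$, with maximal existence time $T_{\max}$. On compact subintervals of $[0,T_{\max})$, (\ref{id}) and (\ref{near}) give
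$$\frac d{dt}\big(\|y\|^2-r^2\big)_+\le C\big(\|y\|^2-r^2\big)_+ .$$
So $y$ stays in $B$ as long as it exists.

Next, $y$ is bounded in $L^\infty(\Omega)$ on compact subintervals of $(0,T_{\max})$. This is clear if $p=\infty$. If $p<\infty$, write $f(y)=f(0)+ay$, where $a$ is locally bounded in time with values in $L^\sigma$. Since $\sigma>N/2$, finitely many applications of the smoothing estimates to (\ref{mild}) give the assertion.

Fix $t_0\in(0,T_{\max})$. If $f(k)\ge0$ for some $k\ge\|y(t_0)\|_\infty$, then $y\le k$ on $[t_0,T_{\max})$ by comparison. If there is no such $k$, Step 1 gives (\ref{growth}) for all $s\ge0$. The same alternative holds on the negative side. So, for $t\ge t_0$, the values of $y$ lie in a fixed interval $\mathcal I\ni0$ on which (\ref{growth}) holds.

The energy is nonincreasing by (\ref{id}). Hence (\ref{coer}) bounds $y$ in $H_0^1$, and so in $L^m$, on $[t_0,T_{\max})$. If $T_{\max}$ were finite, Step 4 would bound $y$ in $X$, contrary to Lemma \ref{local}(a). \qed

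\medskip
\emph{Step 6. Proof of Proposition \ref{apriori}.} Under the first alternative in $(H_3)$, inequality (\ref{kato}) holds with $t_0=0$ and with $|y|$ in place of $|y|^{1+4/N}$. Gronwall's inequality gives the result.

For the second alternative we use an energy argument of the kind employed in \cite{AQ}. By Step 1 we may take $\mathcal I=\R$. Moreover, $(H_3)$ implies
\begin{equation}\label{AR}
\Big(\frac\mu2-1\Big)\|\nabla z\|^2\le\mu E(z)-D(z)+C\quad\mbox{for }z\in V .
\end{equation}
By Lemma \ref{local}, $y$ is uniformly bounded on a fixed interval $[0,\delta]$. So we may assume that $T>\delta$, and then $y(\delta)$ is uniformly bounded in $V$. By (\ref{id}),
$$E(y(t))+\frac12\int_\delta^t\|y_t\|^2ds\le C\quad\mbox{for }\delta\le t\le T .$$
Since $y(T)\in B$, (\ref{coer}) gives $E(y(T))\ge-C$. Thus $y_t$ is bounded in $L^2(\delta,T;L^2)$, and $y$ is bounded in $L^\infty(\delta,T;L^2)$.

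As $D(y)=\langle\chi_\omega u-y_t,y\rangle$, inequality (\ref{AR}) yields $\|\nabla y\|^2\le C(1+\|y_t\|)$. So $y$ is bounded in $L^2(\delta,T;H_0^1)$. Finally,
$$\frac d{dt}\|(-\Delta)^{1/4}y\|^2\le2\|y_t\|\,\|\nabla y\| .$$
Therefore $y$ is uniformly bounded in $H^{1/2}(\Omega)$, and hence in $L^m$, on $[\delta,T]$. Step 4 completes the proof. \qed

\end{document}
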